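# RANDOM EFFECT BANDITS WITH UNKNOWN COVARIANCE: ADAPTATION AT A COST POLYNOMIAL IN THE NUMBER OF PARAMETERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random effect bandit algorithms estimate their variance components, but their regret analyses treat these components as known. We remove this assumption for Gaussian models whose mean, covariance and noise variance are bounded and depend linearly on $J$ unknown parameters. For $K$ arms, $n$ rounds and any contexts fixed before play, one likelihood-based algorithm has regret $\mathrm{poly}(J,\log nK)\sqrt{n\gamma}$. Here $\gamma$ is the information gain of the true model, however complex the other candidate models are. A burn-in term is added unless the noise variances are known up to a common additive constant. No context diversity, eigenvalue bound or identifiability is required. At polylogarithmic cost, the theorem also covers all scale mixtures of Gaussian kernels, with unknown constant mean and noise variance, when the distances between actions lie in a polynomial range. Polynomial dependence on $J$ is unavoidable, and no such guarantee is possible if contexts react to past rewards. The result is statistical: the algorithm enumerates a grid of size $(nK)^{O(J)}$.

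## 1 INTRODUCTION

A recommender may model ratings through user effects, item effects and their interactions. A mobile health trial may allow a random intercept and several correlated random slopes. In both cases the variance components decide how much exploration is worthwhile. If the interaction variance is negligible, there are few quantities to learn. Otherwise there is one for every user and item pair. The learner must find out which case holds from the rewards it collects.

When the model is known, upper confidence bound (UCB) methods have Bayes regret of order $\sqrt{n\gamma}$ up to logarithms, where $\gamma$ is the information gain (Srinivas et al., 2010; Krause & Ong, 2011). Zhu & Kveton (2022) introduced random effect bandits so that this model could be learned from data. Anonymous (n.d.), the starting point of this paper, estimates all parameters by maximizing the h-likelihood (Lee & Nelder, 1996; Lee & Lee, 2023), allowing contexts and arm-dependent noise. The proofs in both papers nevertheless take the variance components as given. Results for unknown Gaussian process priors treat a finite list of candidates. They pay polynomially for its length, and they depend on the information gains of wrong candidates (Ziomek et al., 2025; Sandberg & Haghir Chehreghani, 2025).

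There are two obstacles. First, a complex wrong model must be dismissed at a much lower cost than that of learning it. For fixed effects this is impossible (Zhu & Nowak, 2022). Second, a family with $J$ parameters can contain exponentially many distinguishable models, and its best linear unbiased predictors (BLUPs) are nonlinear in the parameters.

We overcome both obstacles for bounded Gaussian models with linear structure in the sense of Anderson (1973), provided that the contexts do not react to the play. The cost of not knowing the model is a factor polynomial in $J$ and $\log nK$, plus a burn-in term for general unknown arm-dependent noise. This factor does not depend on the number of random effects.

## 2 FORMULATION OF BANDIT MODEL

There are $K\ge2$ arms and a known number $n\ge2$ of rounds. An *action* is an arm together with its context, and $\mathcal A$ is the known set of possible actions. In round $t$ the learner sees $\mathcal A_t=\{a_{1,t},\dots,a_{K,t}\}\subset\mathcal A$, pulls $A_t\in\mathcal A_t$ and receives

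$$r_t=\mu(A_t)+e_t. \tag{1}$$

The sets $\mathcal A_t$ are arbitrary and are revealed one at a time, but they are fixed before play. We write $L=\log(nK)$. The letters $C$ and $c_1$ denote positive universal constants that may change between lines.

### 2.1 Fixed effect bandit

Let $\mu(a)=x(a)^T\beta$, where only the first $d$ coordinates of $\beta$ are nonzero. Regret of order $\sqrt{dn}$, up to powers of $L$, is attainable when $d$ is known. No algorithm attains it for all $d$ simultaneously (Zhu & Nowak, 2022).

### 2.2 Linear mixed bandit

The linear mixed model is

$$\mu(a)=x(a)^T\beta+z(a)^T\delta,\qquad \delta\sim\mathcal N\Big(0,\sum_{j=1}^{J_1}\alpha_jD_j\Big),\qquad e_t\sim\mathcal N\Big(0,\sum_{j=1}^{J_2}\tau_jb_j(A_t)\Big). \tag{2}$$

The matrices $D_j$ and the functions $x,z,b_j$ are known. The parameters $\beta\in\mathbb R^p$, $\alpha$ and $\tau$ are unknown. The vector $\delta$ is drawn once and may have any dimension. Crossed effects, nested effects and random slopes with unstructured, possibly singular, covariance all have this form.

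### 2.3 General random effect bandit

A *model* is a triple $\theta=(m_\theta,c_\theta,\sigma_\theta^2)$. Under $\theta$, the function $\mu$ is a Gaussian process with mean $m_\theta$ and covariance $c_\theta$. The noise $e_t$ is $\sigma_\theta(A_t)$ times a fresh standard normal variable. The learner knows a family $\Theta$ that contains the true model and satisfies two conditions.

- **(A1)** For all $\theta\in\Theta$ and $a\in\mathcal A$, we have $|m_\theta(a)|\le1$, $c_\theta(a,a)\le1$ and $\sigma^2_\theta(a)\le1$.
- **(A2)** Every $\theta\in\Theta$ is within $\varepsilon=(nK)^{-8}$, in supremum norm, of a fixed linear space of triples of dimension at most $J$, where $J\ge1$.

Model (2) satisfies (A2) exactly, with $J=p+J_1+J_2$.

Put $\chi=0$ if the difference of any two noise variance functions in $\Theta$ is constant on $\mathcal A$. This includes known arm-dependent variances and an unknown common variance. Otherwise put $\chi=1$.

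The information gain of a model, and its largest value over the family, are

$$\gamma_\theta=1+\sup_{a_1,\dots,a_n\in\mathcal A}\log\det\big(I+[c_\theta(a_i,a_j)]_{i,j\le n}\big),\qquad \gamma_{\max}=\sup_{\theta\in\Theta}\gamma_\theta .$$

Following Anonymous (n.d.), we condition the regret on the realized random effects:

$$R_n(\mu)=E\Big[\sum_{t=1}^n\Big\{\max_{a\in\mathcal A_t}\mu(a)-\mu(A_t)\Big\}\,\Big|\,\mu\Big].$$

Its mean $\bar R_n(\theta)=E_\theta R_n(\mu)$ is the Bayes regret at the fixed parameter $\theta$. No prior is placed on $\theta$.

## 3 RANDOM EFFECT BANDIT WITH UNKNOWN COVARIANCE

### 3.1 Likelihood and prediction

The algorithm uses a finite grid $\Theta_0$ of models with $\log|\Theta_0|\le CJL$, constructed in Appendix A. The construction adds one dimension. From now on we increase $J$ by one, which only changes constants.

Each reward is turned into a *public* copy $y_t=r_t+\xi_t$ and a *hold-out* copy $y_t'=r_t+\xi_t'$, where $\xi_t,\xi'_t$ are independent standard normal variables. At the start of round $t$, let $y$, $y'$ and $\mathbf m_\theta$ collect the values $y_s$, $y'_s$ and $m_\theta(A_s)$ for $s<t$. For a covariance kernel $c$, define

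$$G_t(c)=[c(A_s,A_{s'})]_{s,s'<t},\qquad \mathbf c(a)=(c(A_s,a))_{s<t},$$

$$v_t(c,a)=c(a,a)-\mathbf c(a)^T\{I+G_t(c)\}^{-1}\mathbf c(a).$$

For a model $\theta$, define

$$N_\theta=\mathrm{diag}\{1+\sigma_\theta^2(A_s)\}_{s<t},\qquad V_\theta=N_\theta+G_t(c_\theta),\qquad \rho_\theta=V_\theta^{-1}(y-\mathbf m_\theta).$$

Maximizing the h-likelihood of Lee & Lee (2023) over the random effects gives the BLUP and, up to a constant, the marginal log-likelihood:

$$\hat\mu_{\theta,t}(a)=m_\theta(a)+\mathbf c_\theta(a)^T\rho_\theta,\qquad h_t(\theta)=-\tfrac12(y-\mathbf m_\theta)^T\rho_\theta-\tfrac12\log\det V_\theta. \tag{3}$$

Let $w_t(\theta)\propto\exp\{h_t(\theta)/2\}$ be weights on $\Theta_0$. The forecast $\bar\mu_t(a)$ is the $w_t$-average of the BLUPs, each clipped to $[-\sqrt\Lambda,\sqrt\Lambda]$. Here $\Lambda=C_0J^2L^2$, and $C_0$ is a sufficiently large universal constant.

If the actions depend only on public data, then $y'$ has the conditional law

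$$\mathcal N(y-\rho_\theta,\ 2I-V_\theta^{-1}). \tag{4}$$

Indeed, $y'=y-\xi+\xi'$, and $\xi$ has conditional mean $\rho_\theta$ and covariance $I-V_\theta^{-1}$. Let $\tilde\theta_t\in\Theta_0$ maximize the density (4) at $y'$. We compare models through the pseudometric

$$\mathrm{dist}_t(\theta,\theta')^2=\|\rho_\theta-\rho_{\theta'}\|^2+\|V_\theta^{-1}-V_{\theta'}^{-1}\|_F^2,$$

which uses only public data. Let $B_t(\theta,b)$ be its closed ball with center $\theta$ and radius $b$.

### 3.2 ReAdapt Algorithm

The *level* of a model is $\ell(\theta)=\lceil\log_2\gamma_\theta\rceil$. There are $O(L)$ levels. Put

$$d_\ell=2^\ell,\qquad \epsilon_{\ell,t}=J\Lambda\sqrt{d_\ell/t},\qquad \eta_\ell=J\sqrt{nd_\ell}/\Lambda .$$

The algorithm maintains a candidate set $\mathcal C_t$. For each level present in $\mathcal C_t$, consider the kernels of its candidates. Choose among them a basis of their span with maximal absolute determinant, and let $\bar c_{\ell,t}$ be the sum of this basis divided by $J$. By Cramer's rule, each of the kernels has coefficients in $[-1,1]$ in this basis. Therefore, in the positive semidefinite order,

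$$c_\theta\preceq J\bar c_{\ell,t}\qquad\text{for all }\theta\in\mathcal C_t\text{ of level }\ell. \tag{5}$$

Define the width, the excess width and the penalized index by

$$u_{\ell,t}(a)=J\sqrt{\Lambda v_t(\bar c_{\ell,t},a)},\qquad \kappa_t(a)=\max_\ell\{u_{\ell,t}(a)-\epsilon_{\ell,t}\}_+,$$

$$U_{\theta,t}(a)=\hat\mu_{\theta,t}(a)+u_{\ell(\theta),t}(a)-8\epsilon_{\ell(\theta),t}.$$

The maximum runs over the levels present. For a distribution $\pi$ on $\mathcal A_t$, let

$$F_t(\pi,\theta)=\max_{a\in\mathcal A_t}U_{\theta,t}(a)-\sum_a\pi(a)\Big[\hat\mu_{\theta,t}(a)+\eta_{\ell(\theta)}\{\hat\mu_{\theta,t}(a)-\bar\mu_t(a)\}^2+8\kappa_t(a)\Big].$$

| | |
|---|---|
| 1: | Set $\mathcal V=\mathcal C_0=\Theta_0$. |
| 2: | **for** $t=1,\dots,n$ **do** |
| 3: | If $B_t(\tilde\theta_t,\sqrt\Lambda/6)$ contains at most half of $\mathcal V$, intersect $\mathcal V$ with this ball. Call this a *release*. |
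| 4: | Let $\theta_t^0$ be the first model, in a fixed ordering of $\Theta_0$, whose ball of radius $\sqrt\Lambda/6$ contains more than half of $\mathcal V$. |
| 5: | Let $\mathcal C_t$ consist of the $\theta\in\mathcal C_{t-1}\cap B_t(\theta^0_t,\sqrt\Lambda/2)$ with $\hat\mu_{\theta,t}(a)^2\le\Lambda$ for all $a\in\mathcal A_t$. |
| 6: | Draw $A_t$ from a distribution $\pi_t$ minimizing $\max_{\theta\in\mathcal C_t}F_t(\pi,\theta)$. |
| 7: | Observe $r_t$ and form $y_t,y'_t$. |
| 8: | **end for** |

Table 1: ReAdapt algorithm. If $\theta_t^0$ does not exist or $\mathcal C_t$ is empty, the algorithm aborts. It then pulls arm 1 in all remaining rounds, and we set $\kappa_t=0$ in those rounds.

**Theorem 1.** *Assume (A1) and (A2). For every $\theta\in\Theta$ and every context sequence fixed before play, the Bayes regret of ReAdapt satisfies*

$$\bar R_n(\theta)\le C J^3L^4\sqrt{n(\gamma_\theta+J^2L^2)}+C\chi J^5L^2\gamma_{\max}. \tag{6}$$

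*The conditional regret $R_n(\mu)$ satisfies the same bound with probability at least $1-1/n$ over $\mu$.*

In particular, the regret is at most $CJ^4L^5\sqrt{n\gamma_\theta}$ when $\chi=0$.

The proof is in Appendix B and has three main parts.

1. A wrong model of complexity $d$ survives only while it claims to have learned about $\sqrt{d\gamma_\theta}$ units of information, apart from a small amount per round. Its penalty makes each unit cost about $\sqrt{n/d}$, so $d$ cancels.
2. A volume argument on the cone of covariance kernels (Lemma 2) accounts for all wrong models at once, at a cost polynomial in $J$.
3. Surviving models have nearly the same residual $\rho_\theta$. Since the BLUP is bilinear in $c_\theta$ and $\rho_\theta$, their BLUPs lie close to a common space of small dimension.

### 3.3 Related Works

- **ReUCB and ReUCBHL** (Zhu & Kveton, 2022; Anonymous, n.d.) estimate variance components in practice. Their regret proofs assume that these components are known.
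- **PE-GP-UCB** (Ziomek et al., 2025) treats a list of $M$ priors with known noise. Its regret is of order $\sqrt{Mn\gamma_{\max}}$ up to logarithms, and it allows adversarial action sets.
- **HP-GP-TS** (Sandberg & Haghir Chehreghani, 2025) bounds the regret averaged over a known hyperprior on a finite list. The bound involves the gains of all listed priors and a term of order $M\sqrt n$.
- **Unknown length scales** are treated for fixed functions by Berkenkamp et al. (2019) and Ziomek et al. (2024). Their bounds grow linearly in an information gain.
- **Model selection by testing** (Foster et al., 2019) exploits the fact that a signal is cheaper to detect than to estimate, as we do. Those bounds require an eigenvalue condition on the contexts and grow polynomially in $K$.

To our knowledge, no earlier bound gives the true model's rate for general linear mixed bandits with unknown covariance parameters. Covering such a family by a list generally requires a length exponential in $J$.

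We borrow several tools. The minimax rule follows Foster et al. (2021), and its analysis uses the trace and rank argument of Russo & Van Roy (2016). Penalized optimism appears in Lattimore (2015) and Cutkosky et al. (2020). The basis in (5) is a barycentric spanner (Awerbuch & Kleinberg, 2008). For splitting data by added noise, see Rasines & Young (2023). The sparse use of the hold-out adapts the median mechanism (Roth & Roughgarden, 2010) and the transcript counting of Dwork et al. (2015). The bound for tempered likelihood weights is standard (Zhang, 2006).

## 4 CONSEQUENCES AND LOWER BOUNDS

### 4.1 Mixed models

Suppose that model (2) satisfies (A1). Then $\gamma_{\max}\le1+\dim(\delta)\log(1+n)$, so the burn-in term in (6) grows only polylogarithmically with $n$.

Suppose further that $\|z(a)\|\le1$ and that $\delta$ has independent blocks of sizes $q_j$ with covariances $\alpha_jI$, where $0\le\alpha_j\le1$. Inequality (8) below gives

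$$\gamma_\theta\le1+\sum_j\min\{q_j\log(1+n),\ n\alpha_j\}.$$

Thus an interaction block with zero variance contributes nothing to $\gamma_\theta$, however many levels it has.

In the multivariate model of Anonymous (n.d.), each arm has a random slope with unstructured $q\times q$ covariance $\Sigma_0$. Averaging the reward coordinates gives (2) with $J_1=q(q+1)/2$. For contexts of norm at most one and $\|\Sigma_0\|\le1$,

$$\gamma_\theta\le1+\sum_{j\le q}\min\{K\log(1+n),\ n\lambda_j(\Sigma_0)\},$$

where $\lambda_j$ denotes the $j$th largest eigenvalue. Noise profiles such as $\sigma_k^2=\tau_1+\tau_2\log(k+1)$ cost two dimensions. Leaving all $K$ noise variances free costs $K$ dimensions, and Theorem 1 is then not useful.

### 4.2 Unknown isotropic covariance

By Schoenberg (1938), the continuous isotropic covariances that are valid in every dimension are exactly

$$c(a,a')=\int_{[0,\infty)}e^{-s\|a-a'\|^2}\nu(ds) \tag{7}$$

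for finite measures $\nu$. They include the Matérn, squared exponential and rational quadratic kernels, at every smoothness and length scale, and all their mixtures.

**Corollary 1.** *Let $\mathcal A$ be a subset of a Euclidean space in which distances between distinct points lie in $[(nK)^{-b},(nK)^b]$. Suppose that the mean is an unknown constant in $[-1,1]$, the noise variance is an unknown constant in $[0,1]$, and the covariance is (7) for an unknown $\nu$ of mass at most one. For all such models and all contexts fixed before play, one algorithm has*

$$\bar R_n(\theta)\le C_bL^{13}\sqrt{n\gamma_\theta},$$

*where $C_b$ depends only on $b$.*

### 4.3 Lower bounds

Polynomial dependence on $J$ is necessary. A $K$-armed bandit with arbitrary fixed means and unit noise has $J\le K+1$ and $\gamma_\theta=1$. For $n\ge K$, its minimax regret is at least $\sqrt{(K-1)n}/27$ (Lattimore & Szepesvári, 2020, Theorem 15.2).

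The next theorem justifies the benchmark $\sqrt{n\gamma_\theta}$ and the restriction on contexts. Part (a) is a standard argument. Other lower bounds based on reward-dependent designs appear in Lattimore (2023) and Jin (2026).

**Theorem 2.**

*(a) Consider (2) with $\beta=0$, unit noise, $\|z(a)\|\le1$ and $\mathrm{cov}(\delta)=D$, where $1/n\le\|D\|\le1$. Suppose that every arm can have $z=0$. Suppose also that the segments from $0$ to the vectors of an orthonormal eigenbasis of $D$ consist of possible values of $z$. Let $d=\max\{i:n\lambda_i(D)\ge i\}$. For some fixed context sequence, every algorithm, even one that knows $\theta$, has*

$$\bar R_n(\theta)\ge\sqrt{nd}/18\ge c_1\sqrt{n\gamma_\theta/\log n}.$$

*(b) For all large $n$, there are two models satisfying (A1), with $K=3$ and unit noise, and a rule choosing contexts from past rewards, such that every algorithm has*

$$\bar R_n(\theta)\ge c_1n^{1/12}(\log n)^{-1/2}\sqrt{n\gamma_\theta}$$

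*under one of the two models.*

With $\Sigma_0=I_q$ and $n\ge qK$, part (a) gives regret at least $\sqrt{qKn}/18$. Hence the dependence on $p+q+K$ stated in Theorem 2 of Anonymous (n.d.) cannot hold in general.

## 5 CONCLUSION

For bounded Gaussian mixed models with contexts fixed before play, the covariance parameters can be learned during the experiment. The regret matches the known-model rate up to a factor polynomial in the number of parameters and in $\log nK$, plus a burn-in term for general unknown arm-dependent noise. We have not determined the best exponent of $J$, or whether the burn-in term is needed. An algorithm with running time polynomial in $J$ also remains open.

## REFERENCES

T. W. Anderson. Asymptotically efficient estimation of covariance matrices with linear structure. *Annals of Statistics*, 1:135–141, 1973.

Anonymous. Random effect bandits using h-likelihood procedure. Manuscript under double-blind review, n.d.

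B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74:97–114, 2008.

F. Berkenkamp, A. P. Schoellig, and A. Krause. No-regret Bayesian optimization with unknown hyperparameters. *JMLR*, 20, 2019.

A. Cutkosky, A. Das, and M. Purohit. Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115, 2020.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

D. J. Foster, A. Krishnamurthy, and H. Luo. Model selection for contextual bandits. *NeurIPS*, 2019.

D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

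A. Krause and C. S. Ong. Contextual Gaussian process bandit optimization. *NeurIPS*, 2011.

T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.

T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

H. Lee and Y. Lee. H-likelihood approach to deep neural networks with temporal-spatial random effects for high-cardinality categorical features. *ICML*, 2023.

Y. Lee and J. A. Nelder. Hierarchical generalized linear models. *JRSS B*, 58:619–656, 1996.

D. G. Rasines and G. A. Young. Splitting strategies for post-selection inference. *Biometrika*, 110, 2023.

A. Roth and T. Roughgarden. Interactive privacy via the median mechanism. *STOC*, 2010.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 17, 2016.

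J. Sandberg and M. Haghir Chehreghani. Adaptive prior selection in Gaussian process bandits with Thompson sampling. arXiv:2502.01226, 2025.

I. J. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 39:811–841, 1938.

N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34, 2006.

R. Zhu and B. Kveton. Random effect bandits. *AISTATS*, 2022.

Y. Zhu and R. Nowak. Pareto optimal model selection in linear bandits. *AISTATS*, 2022.

J. Ziomek, M. Adachi, and M. A. Osborne. Bayesian optimisation with unknown hyperparameters: Regret bounds logarithmically closer to optimal. arXiv:2410.10384, 2024.

J. Ziomek, M. Adachi, and M. A. Osborne. Time-varying Gaussian process bandits with unknown prior. *AISTATS*, 2025.

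## APPENDIX A

At most $nK$ distinct actions enter any matrix below. We therefore call a symmetric function a *kernel* if it is positive semidefinite on every set of at most $nK$ actions. We write $c\preceq c'$ if $c'-c$ is a kernel.

We use two standard facts. For positive semidefinite matrices $X$ and $Y$,

$$\log\det(I+X+Y)\le\log\det(I+X)+\log\det(I+Y). \tag{8}$$

Also,

$$v_t(c,a)=\min_w\{c(a,a)-2w^T\mathbf c(a)+w^TG_t(c)w+\|w\|^2\}. \tag{9}$$

By (9), $v_t$ is increasing in $c$, cannot decrease when past actions are dropped, and satisfies $v_t(Jc,a)\le Jv_t(c,a)$. The posterior variance of $\mu(a)$ given $y$ under $\theta$ is (9) with $\|w\|^2$ replaced by $w^TN_\theta w$. Since $I\preceq N_\theta\preceq2I$, it is at most $2v_t(c_\theta,a)$.

**Lemma 1 (finite grid).** *Under (A1) and (A2), with the original value of $J$, there is a set $\Theta_0$ of models with the following properties.*

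1. *$\log|\Theta_0|\le CJL$, and its means and its kernels each span at most $J+1$ dimensions.*
2. *Its models satisfy $|m(a)|\le2$, $c(a,a)\le2$ and $\gamma\le\gamma_{\max}+1$. Their noise variance functions belong to members of $\Theta$.*
3. *For each $\theta\in\Theta$ there is $\theta^\circ\in\Theta_0$ with $\gamma_{\theta^\circ}\le\gamma_\theta+1$. Their mean rewards $\mu,\mu^\circ$ can be coupled so that the corresponding regrets satisfy $E|R_n(\mu)-R_n^\circ(\mu^\circ)|\le C/n$, for every algorithm that sees rewards only through $(y_t,y_t')$.*

**Proof.** Take an $\varepsilon$-net, of size at most $(5/\varepsilon)^J$, of the ball of radius 2 in the linear space of (A2). Keep the points within $2\varepsilon$ of some member of $\Theta$. Give each retained point the noise variance function of one such member, and add $2nK\varepsilon\,\mathbf 1\{a=a'\}$ to its covariance component. This defines $\Theta_0$.

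Given $\theta$, let $\theta^\circ$ come from a net point within $2\varepsilon$ of it. By diagonal dominance, $c_{\theta^\circ}-c_\theta$ is a kernel with diagonal at most $4nK\varepsilon$. Hence $c_{\theta^\circ}$ is a kernel, and (8) gives $\gamma_{\theta^\circ}\le\gamma_\theta+4n^2K\varepsilon\le\gamma_\theta+1$. Properties 1 and 2 follow.

On the offered actions, couple the models by $\mu^\circ=\mu+\zeta$, with $\zeta$ an independent Gaussian vector. Then $E\|\zeta\|_\infty^2\le5(nK)^2\varepsilon$ and $E\|\mu^\circ\|_\infty^2\le6nK$.

Condition on $(\mu,\mu^\circ)$. In both models the pair $(y_t,y_t')$ has conditional covariance at least $I$, and the noise variances differ by at most $4\varepsilon$. By the chain rule and Pinsker's inequality, the total variation between the two histories is at most $C\sqrt n(\|\zeta\|_\infty+\varepsilon)$. Thus

$$|R_n(\mu)-R^\circ_n(\mu^\circ)|\le2n\|\zeta\|_\infty+Cn^{3/2}\|\mu^\circ\|_\infty(\|\zeta\|_\infty+\varepsilon).$$

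The expectation is at most $C(nK)^3\sqrt\varepsilon\le C/n$. ∎

**Lemma 2 (changing kernels).** *Let $\mathcal K$ be a finitely generated convex cone of bounded kernels, of dimension at most $J$. Let $\|\cdot\|$ be the supremum norm. For actions $a_1,\dots,a_M$ with $M\le n$, put*

$$\Psi_i(c)=\log\det\big(I+[c(a_j,a_{j'})]_{j,j'\le i}\big).$$

*Let $v_i(c)$ be the variance (9) at $a_i$ given $a_1,\dots,a_{i-1}$. Suppose that $c_i\in\mathcal K$, $\|c_i\|\le2$ and $\Psi_{i-1}(c_i)\le T$ for all $i$, where $T\ge1$. Then*

$$\sum_{i=1}^Mv_i(c_i)\le61JT\log(1+n).$$

**Proof.** The case $\mathcal K=\{0\}$ is trivial. Otherwise use Lebesgue measure on the span of $\mathcal K$ to define

$$W_i=\int_{\mathcal K}\exp\{-\|c\|-\Psi_i(c)/T\}\,dc\in(0,\infty).$$

We have $\Psi_i(c)-\Psi_{i-1}(c)=\log\{1+v_i(c)\}$. Restrict the integral for $W_{i-1}-W_i$ to $c_i+\mathcal K\subset\mathcal K$. On this set, $v_i(c)\ge v_i(c_i)$. By (8), translation by $c_i$ multiplies the integrand of $W_{i-1}$ by at least $e^{-3}$. Hence

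$$W_{i-1}-W_i\ge e^{-3}W_{i-1}\big[1-\{1+v_i(c_i)\}^{-1/T}\big]\ge W_{i-1}\frac{v_i(c_i)}{3e^3T}.$$

The last step uses $1-(1+v)^{-1/T}\ge v/\{T(1+v)\}$ and $v_i(c_i)\le2$. It follows that $\sum_iv_i(c_i)\le3e^3T\log(W_0/W_M)$.

Finally, $\Psi_M(c)\le n\|c\|$. Rescaling the cone gives $W_M\ge(1+n)^{-J}W_0$. ∎

## APPENDIX B

### Proof of Theorem 1

We first treat a true model in $\Theta_0$ and denote it by $*$. Put $\Gamma=\gamma_*+\Lambda$ and $g_{\theta,t}=\hat\mu_{\theta,t}-\bar\mu_t$.

**Step 1. The good event.** Let $\mathcal E$ be the event that the following hold, for all $t\le n$ and $a\in\mathcal A_t$:

$$\mathrm{dist}_t(\tilde\theta_t,*)\le\sqrt\Lambda/6, \tag{10}$$

$$|\hat\mu_{*,t}(a)|\le\sqrt\Lambda,\qquad|\mu(a)-\hat\mu_{*,t}(a)|\le\sqrt{\Lambda v_t(c_*,a)}, \tag{11}$$

$$\sum_{s=1}^n\sum_{a'}\pi_s(a')g_{*,s}(a')^2\le\Lambda^2. \tag{12}$$

The hold-out influences the actions only through the *transcript*, which lists the release times and the released estimates. Each release at least halves $\mathcal V$. The number of possible transcripts is therefore at most

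$$(n|\Theta_0|+1)^{1+\log_2|\Theta_0|}\le\exp(CJ^2L^2).$$

For each transcript, define a *frozen run* that makes exactly the listed releases. All runs use the same $\mu$ and the same underlying noise and randomization variables. The actual run coincides with the frozen run of its own transcript. In a frozen run, the actions depend only on public data and independent randomization. The Gaussian posterior formulas and (4) are therefore exact. We bound the failure probability in one such run.

*Condition (10).* The covariances in (4) lie between $I$ and $2I$. Let $\omega_i\in[1/2,2]$ be the eigenvalues of the covariance under $\theta$ relative to that under $*$. The negative logarithm of the Hellinger affinity of the two laws is at least

$$\frac{\|\rho_\theta-\rho_*\|^2}{16}+\frac12\sum_i\log\frac{1+\omega_i}{2\sqrt{\omega_i}}\ge c_1\,\mathrm{dist}_t(\theta,*)^2.$$

The affinity bounds the conditional probability that the likelihood of $\theta$ is at least that of $*$. Thus (10) fails with probability at most $n|\Theta_0|e^{-c_1\Lambda}$.

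*Condition (11).* Each offered action $a$ is fixed in advance. By Jensen's inequality, $\hat\mu_{*,t}(a)-m_*(a)$ is sub-Gaussian with variance proxy 2. The posterior error is centered normal with variance at most $2v_t(c_*,a)$. Thus (11) fails with probability at most $4nKe^{-c_1\Lambda}$.

*Condition (12).* Define

$$Z_t=\frac1{|\Theta_0|}\sum_\theta e^{\{h_t(\theta)-h_t(*)\}/2},\qquad \mathcal D_t=\sum_{\theta,a}w_t(\theta)\pi_t(a)\min\big[\{\hat\mu_{\theta,t}(a)-\hat\mu_{*,t}(a)\}^2,1\big].$$

The predictive laws of $y_t$ are normal with variances in $[1,4]$. Two such laws whose means differ by $x$ have affinity at most $e^{-x^2/32}\le1-\min(x^2,1)/64$. Hence $Z_t\exp(\sum_{s<t}\mathcal D_s/64)$ is a supermartingale starting at one. Since $Z_t\ge1/|\Theta_0|$,

$$\Pr\Big(\sum_t\mathcal D_t>\Lambda/4\Big)\le|\Theta_0|e^{-\Lambda/256}.$$

Under (11), clipping and Jensen's inequality give $\sum_a\pi_t(a)g_{*,t}(a)^2\le4\Lambda\mathcal D_t$. This yields (12).

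None of these constants depends on $C_0$. For large $C_0$, a union bound over transcripts gives

$$\Pr(\mathcal E^c)\le e^{-c_1\Lambda}. \tag{13}$$

We work on $\mathcal E$ through Step 4. By (10), the true model stays in $\mathcal V$. After line 3, the ball around $\tilde\theta_t$ contains a majority of $\mathcal V$, so $\theta^0_t$ exists. Two majorities intersect, and therefore $\mathrm{dist}_t(\theta^0_t,*)\le\sqrt\Lambda/2$. Together with (11), this shows that $*\in\mathcal C_t$ and that the algorithm never aborts. Moreover,

$$\mathrm{dist}_t(\theta,*)\le\sqrt\Lambda\qquad\text{for all }\theta\in\mathcal C_t. \tag{14}$$

**Step 2. The spectrum of surviving kernels.** Fix $t\ge2$ and a level $\ell$ present in $\mathcal C_t$. Write $d=d_\ell$ and $\bar G=G_t(\bar c_{\ell,t})$. We claim that there are symmetric matrices with

$$\bar G=\Delta+E_1+E_2,\qquad \mathrm{rank}\,E_1\le CJ\Gamma,\qquad\|E_2\|_F^2\le C\Gamma, \tag{15}$$

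where $\Delta$ is diagonal, $0\le\Delta_{ss}\le2$, and

$$\Delta_{ss}\le\begin{cases}8d/t&\text{if }\chi=0,\\ 8Jv_s(\bar c_{\ell,s},A_s)&\text{if }\chi=1.\end{cases} \tag{16}$$

For any model put $H_\theta=N_\theta^{-1}-V_\theta^{-1}$, so that $0\preceq H_\theta\preceq N_\theta^{-1}\preceq I$. With $\tilde G=N_\theta^{-1/2}G_t(c_\theta)N_\theta^{-1/2}$,

$$\|H_\theta\|_F^2\le\mathrm{tr}\,H_\theta\le\mathrm{tr}\{\tilde G(I+\tilde G)^{-1}\}\le\log\det(I+\tilde G)\le\gamma_\theta .$$

The matrix $N_\theta H_\theta N_\theta$ is the posterior covariance of the past mean rewards under $\theta$. Thus $(H_\theta)_{ss}\le2v_s(c_\theta,A_s)$.

Now take $\theta\in\mathcal C_t$ of level $\ell$, and put $Y=V_\theta^{-1}-N_*^{-1}$. By (14),

$$\|Y\|_F\le\sqrt\Lambda+\|H_*\|_F\le\sqrt{2\Gamma}.$$

With $\tilde Y=N_*^{1/2}YN_*^{1/2}$, we have

$$V_\theta-N_*=N_*^{1/2}\{(I+\tilde Y)^{-1}-I\}N_*^{1/2}.$$

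At most $C\Gamma$ eigenvalues of $\tilde Y$ exceed $1/2$ in absolute value. Every other eigenvalue $x$ satisfies $|(1+x)^{-1}-1|\le2|x|$. Hence $V_\theta-N_*$ is a matrix of rank at most $C\Gamma$ plus a matrix of squared Frobenius norm at most $C\Gamma$.

The remaining part of $G_t(c_\theta)=V_\theta-N_\theta$ is

$$N_*-N_\theta=N_\theta N_*\,\mathrm{diag}(H_\theta)+N_\theta N_*\,\mathrm{diag}(Y). \tag{17}$$

The second term has squared Frobenius norm at most $C\Gamma$. The first has entries in $[0,2]$. Since $\theta\in\mathcal C_s$, its $s$th entry is at most $8v_s(c_\theta,A_s)\le8Jv_s(\bar c_{\ell,s},A_s)$ by (5).

If $\chi=0$, the left side of (17) is a multiple of $I$. We may then replace each term on the right by its average diagonal entry times $I$. This does not increase Frobenius norms, and the first term now has entries at most $4\,\mathrm{tr}H_\theta/(t-1)\le8d/t$.

Summing these decompositions over the basis and dividing by $J$ proves (15) and (16).

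We draw two consequences. By (8), every design of at most $n$ actions has $\log\det(I+G)\le Jd$, where $G$ is its Gram matrix under $\bar c_{\ell,t}$. Therefore at most $Jd$ eigenvalues of $\bar G$ exceed 3. By (15) and Weyl's inequality, this number is also at most $CJ\Gamma$. Hence

$$\#\{i:\lambda_i(\bar G)>3\}\le CJ\sqrt{d\Gamma}. \tag{18}$$

Next, for every nonempty $S\subset\{1,\dots,t-1\}$,

$$\log\det(I+\bar G_{SS})\le CJL\sqrt{d\Gamma}+\frac{4Jd|S|}{n}+\min\{2Jd,|S|\}\max_{s\in S}\Delta_{ss}. \tag{19}$$

To prove this, let $\lambda_i$ be the eigenvalues of $\bar G_{SS}$. Repeating the design $j=\lfloor n/|S|\rfloor$ times shows that $\sum_i\log(1+j\lambda_i)\le Jd$. Since $\log(1+x)\ge\min(x,1)/2$, the number $d'$ of eigenvalues above $1/j$ is at most $\min\{2Jd,|S|\}$. The other eigenvalues sum to at most $2Jd/j\le4Jd|S|/n$.

Of the $d'$ large eigenvalues, the first $\min\{d',\mathrm{rank}\,E_1\}\le CJ\sqrt{d\Gamma}$ contribute at most $\log(1+2n)$ each. By Weyl's inequality, the rest sum to at most $d'\max_{s\in S}\Delta_{ss}+\sqrt{d'}\|E_2\|_F$. This proves (19).

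**Step 3. The total excess width.** Fix a level with $d=d_\ell$, and a number $z$ that is an integer power of two. Let $S$ be the set of rounds in which this level is present and

$$z<v_t(\bar c_{\ell,t},A_t)\le2z,\qquad u_{\ell,t}(A_t)>\epsilon_{\ell,t}.$$

The second condition says that $v_t(\bar c_{\ell,t},A_t)>\Lambda d/t$. Therefore

$$d/n\le d/t<2z/\Lambda\qquad\text{for }t\in S. \tag{20}$$

Since also $v_t\le2$, only $O(L^2)$ pairs $(\ell,z)$ give nonempty sets.

Apply Lemma 2 to the actions $(A_t)_{t\in S}$ and the kernels $(\bar c_{\ell,t})_{t\in S}$, in the cone generated by the kernels of $\Theta_0$. By (16), (19) and (20), we may take

$$T=CJL\sqrt{d\Gamma}+24Jz|S|/\Lambda+32\chi J^2dz.$$

Dropping the rounds outside $S$ only increases the variances, so $z|S|\le61JLT$. For large $C_0$, the middle term of $T$ contributes at most $z|S|/2$. Hence

$$|S|\le CJ^2L^2\sqrt{d\Gamma}/z+C\chi J^3Ld.$$

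Each round of $S$ has width at most $J\sqrt{2\Lambda z}$. Using (20) again,

$$\sum_{t\in S}u_{\ell,t}(A_t)\le CJ^3L^2\sqrt{n\Gamma}+C\chi J^5L^2d\sqrt z .$$

Now sum over $(\ell,z)$. Both sums are geometric in the second term, so

$$\sum_t\kappa_t(A_t)\le CJ^3L^4\sqrt{n\Gamma}+C\chi J^5L^2\gamma_{\max}. \tag{21}$$

**Step 4. The value of the minimax problem.** Fix $t$ and suppress it from the notation. We show that

$$\min_\pi\max_{\theta\in\mathcal C_t}F(\pi,\theta)\le CL^2J\Lambda\sqrt{\Gamma/n}. \tag{22}$$

First fix a level $\ell$. On the offered actions, write $\bar c_\ell(a,a')=\phi(a)^T\phi(a')$. By (5), each candidate of this level has

$$c_\theta(a,a')=\phi(a)^TQ_\theta\phi(a'),\qquad0\preceq Q_\theta\preceq JI.$$

Let $\Phi$ have rows $\phi(A_s)^T$ for $s<t$. Let $P$ and $\Pi$ be the spectral projections of $\Phi\Phi^T$ and $\Phi^T\Phi$ for the eigenvalues above 3. By (18), their common rank $k$ is at most $CJ\sqrt{d_\ell\Gamma}$. Put

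$$\psi_\theta=Q_\theta\Phi^T(I-P)(\rho_\theta-\rho_*).$$

By (14) and the identity $v(\bar c_\ell,a)=\phi(a)^T(I+\Phi^T\Phi)^{-1}\phi(a)$,

$$\|\psi_\theta\|\le J\sqrt{3\Lambda},\qquad\|(I-\Pi)\phi(a)\|^2\le4v(\bar c_\ell,a). \tag{23}$$

Formula (3) now gives

$$g_\theta(a)=\Big[m_\theta(a)-\bar\mu(a)+\mathbf c_\theta(a)^T\{\rho_*+P(\rho_\theta-\rho_*)\}+\phi(a)^T\Pi\psi_\theta\Big]+\phi(a)^T(I-\Pi)\psi_\theta. \tag{24}$$

The kernel $c_\theta$ ranges over a space of dimension at most $J$. The vector in braces ranges over a space of dimension at most $k+1$. As a function of $a$, the bracket therefore lies in a space that does not depend on $\theta$ and has dimension

$$k_\ell\le J+1+J(k+1)+k\le CJ^2\sqrt{d_\ell\Gamma}.$$

By the minimax theorem, it suffices to find a good $\pi$ against each distribution $\nu$ on $\mathcal C_t$. Let $a_\theta$ maximize $U_\theta$, let $\theta,\theta'$ be independent draws from $\nu$, and let $\pi$ be the law of $a_{\theta'}$. Since $u_\ell\le\epsilon_\ell+\kappa$, and since $a_\theta$ and $a_{\theta'}$ have the same law,

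$$EF(\pi,\theta)\le Eg_\theta(a_\theta)-Eg_\theta(a_{\theta'})-E\{\eta_{\ell(\theta)}g_\theta(a_{\theta'})^2\}-7E\{\epsilon_{\ell(\theta)}+\kappa(a_\theta)\}. \tag{25}$$

Group the candidates by their level $\ell$ and by the smallest integer $i\ge0$ with $u_\ell(a_\theta)\le2^i\epsilon_\ell$. There are $O(L^2)$ groups. Every member of a group satisfies $2^i\epsilon_\ell\le2\{\epsilon_\ell+\kappa(a_\theta)\}$. For a group $\mathcal G$, define

$$X=\big[\sqrt{\nu(\theta)\nu(\theta')}\,g_\theta(a_{\theta'})\big]_{\theta,\theta'\in\mathcal G}.$$

By (24), $X=X_1+X_2$ with $\mathrm{rank}\,X_1\le k_\ell$. The matrix $X_2$ is a product of two factors whose Frobenius norms are bounded by (23). Its nuclear norm is therefore at most $\sqrt{12}\,\nu(\mathcal G)2^i\epsilon_\ell$.

Let $P_1$ project onto the column space of $X_1$. Then

$$\begin{aligned}\sum_{\theta\in\mathcal G}\nu(\theta)g_\theta(a_\theta)&=\mathrm{tr}(P_1X)+\mathrm{tr}\{(I-P_1)X_2\}\\&\le\sqrt{k_\ell}\,\|X\|_F+\sqrt{12}\,\nu(\mathcal G)2^i\epsilon_\ell\\&\le\frac{\eta_\ell}2\|X\|_F^2+\frac{k_\ell}{2\eta_\ell}+7\sum_{\theta\in\mathcal G}\nu(\theta)\{\epsilon_\ell+\kappa(a_\theta)\}.\end{aligned}$$

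Summed over the groups, $\eta_\ell\|X\|_F^2$ is at most $E\{\eta_{\ell(\theta)}g_\theta(a_{\theta'})^2\}$. Also, $-x\le\eta_\ell x^2/2+1/(2\eta_0)$ for every real $x$. Substitution into (25) leaves

$$EF(\pi,\theta)\le\frac1{2\eta_0}+\sum_{\mathcal G}\frac{k_\ell}{2\eta_\ell}.$$

Since $k_\ell/\eta_\ell\le CJ\Lambda\sqrt{\Gamma/n}$ at every level, (22) follows.

**Step 5. The regret.** Let $\ell_*$ be the true level. On $\mathcal E$, inequalities (5) and (11) give $|\mu(a)-\hat\mu_{*,t}(a)|\le u_{\ell_*,t}(a)$ for $a\in\mathcal A_t$. Hence

$$\max_{a\in\mathcal A_t}\mu(a)-\sum_a\pi_t(a)\mu(a)\le F_t(\pi_t,*)+9\epsilon_{\ell_*,t}+\sum_a\pi_t(a)\{\eta_{\ell_*}g_{*,t}(a)^2+9\kappa_t(a)\}.$$

By (22), the first terms sum to at most $CJ^3L^4\sqrt{n\Gamma}$. Since $d_{\ell_*}\le2\gamma_*$, the penalties and, by (12), the squared terms sum to at most $CJ\Lambda\sqrt{n\gamma_*}$.

The action $A_t$ is drawn from $\pi_t$ using fresh randomness. Thus $\sum_a\pi_t(a)\kappa_t(a)$ and $\kappa_t(A_t)$ have the same expectation given $\mu$. The sum of the latter is bounded on $\mathcal E$ by (21), and $0\le\kappa_t\le J\sqrt{2\Lambda}$ always holds. Writing $\mathcal B$ for the right side of (6), we obtain

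$$R_n(\mu)\le\mathcal B+\big(2n\|\mu\|_\infty+9nJ\sqrt{2\Lambda}\big)\Pr(\mathcal E^c\mid\mu),$$

where the norm is taken over the offered actions. By (13), the bound $E\|\mu\|_\infty^2\le6nK$ and the Cauchy–Schwarz inequality, the last term has mean at most $1/n$ for large $C_0$.

Lemma 1 transfers this to every $\theta\in\Theta$. After enlarging the constant in $\mathcal B$, we have $E\{R_n(\mu)-\mathcal B\}_+\le C/n$. This gives the bound on Bayes regret, and Markov's inequality gives the conditional statement. ∎

### Proof of Corollary 1

Write $x=\|a-a'\|^2$ and $x_0=(nK)^{-2b}$, so that $x\in\{0\}\cup[x_0,1/x_0]$. If $s\le\varepsilon x_0$, then $e^{-sx}$ is within $\varepsilon$ of 1. If $s\ge\log(1/\varepsilon)/x_0$, it is within $\varepsilon$ of $\mathbf 1\{x=0\}$.

Cover the remaining values of $s$ by $O_b(L)$ intervals $[s_0,2s_0]$. On such an interval,

$$e^{-sx}=\sum_{j\ge0}\Big(1-\frac{s}{2s_0}\Big)^j\frac{e^{-2s_0x}(2s_0x)^j}{j!}.$$

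The terms with $j\ge\log_2(1/\varepsilon)$ sum to at most $\varepsilon$. Hence all the functions $e^{-sx}$, and all mixtures (7), are within $\varepsilon$ of one linear space of dimension $O_b(L^2)$. The mean and the noise variance add two dimensions. Apply Theorem 1 with $J=O_b(L^2)$ and $\chi=0$. ∎

### Proof of Theorem 2

**(a)** Note that $1\le d\le n$. Use $d$ blocks of $M=\lfloor n/d\rfloor$ rounds. In block $i$, give one arm the $i$th eigenvector scaled by $\sqrt{d/(n\lambda_i(D))}$, and give all other arms $z=0$.

The mean reward $X$ of that arm is $\mathcal N(0,s^2)$ with $s^2=d/n$, independently across blocks. Even if the learner receives $M$ observations of $X$ in advance, its posterior mean $\hat X$ is centered normal with variance at most $s^2/2$. Each round therefore costs at least

$$EX_+-E\hat X_+\ge\frac{(1-2^{-1/2})s}{\sqrt{2\pi}}\ge\frac s9 .$$

There are at least $n/2$ such rounds, which proves the first inequality. The second follows from (8), which gives

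$$\gamma_\theta\le1+d\log(1+n)+n\lambda_{d+1}(D)\le Cd\log n.$$

**(b)** Let $d=\lfloor n^{1/3}\rfloor$, $s^2=d^{3/2}/n$ and $M=\lfloor(d-1)/s^2\rfloor$. Arms 1 and 2 have mean rewards $-s/4\pm z_t^T\delta$ for a unit vector $z_t\in\mathbb R^d$. Arm 3 has mean zero. Under model $P_0$ we have $\delta=0$, so $\gamma=1$. Under model $P_s$ we have $\delta\sim\mathcal N(0,s^2I_d)$, so $\gamma\le1+d\log(1+n)$.

Let $\hat\delta_t$ and $\Sigma_t$ be the posterior mean and covariance computed under $P_s$. Choose $z_t$ to maximize $z^T\Sigma_tz$ over unit vectors orthogonal to $\hat\delta_t$.

Suppose that arms 1 and 2 have so far been pulled at most $M$ times in total. Then $\Sigma_t^{-1}-s^{-2}I$ has trace at most $M$. Some unit vector $z\perp\hat\delta_t$ therefore has $z^T\Sigma_t^{-1}z\le2s^{-2}$, and hence $z_t^T\Sigma_tz_t\ge s^2/2$. Every arm has posterior mean at most zero. Under $P_s$, such a round thus has conditional regret at least $s/\sqrt\pi-s/4\ge s/4$.

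A pull of arm 1 or 2 has predictive law $\mathcal N(-s/4,1)$ under $P_0$, and $\mathcal N(-s/4,1+v)$ with $v\le s^2$ under $P_s$. The divergence between the histories stopped at the $M$th such pull is therefore at most $Ms^4/4\le n^{-1/6}/4$.

Let $\mathcal F$ be the event that fewer than $M$ such pulls occur. For large $n$, Pinsker's inequality gives $|P_0(\mathcal F)-P_s(\mathcal F)|\le1/4$. There are two cases.

- If $P_0(\mathcal F)\le1/2$, the regret under $P_0$ is at least $sM/8\ge c_1d^{1/4}\sqrt n$.
- Otherwise $P_s(\mathcal F)\ge1/4$, and the regret under $P_s$ is at least $ns/16=d^{1/4}\sqrt{nd}/16$.

Either case gives the stated bound. ∎
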